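# Shortest Paths from Random Walks without Universal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative random walk probabilities (RRWP) are a common positional encoding for Graph Transformers. Their main theoretical guarantee, due to Ma et al. (2023), is that a multilayer perceptron (MLP) applied to them can approximate shortest path distances and several families of propagation matrices. However, the known arguments obtain the network indirectly, through the universal approximation theorem or by interpolating the encodings of all graphs of a given size. We give a simpler proof by writing the network down. It has one hidden layer with at most $K$ ReLU units, where $K$ is the length of the encoding, and it makes no error. The verification takes a few lines and cites no earlier result. We also give a short proof of the companion Weisfeiler-Leman separation, and show that large weights are unavoidable in a network of this size.

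## 1. Introduction

A Graph Transformer without message passing sees the topology of its input mainly through positional encodings. GRIT (Ma et al., 2023) encodes a pair of nodes $(i,j)$ by the probabilities $x_0,\dots,x_{K-1}$ that a random walk from $i$ is at $j$ after $0,\dots,K-1$ steps. The main expressivity theorem of that paper, its Proposition 3.1, says that an MLP on this vector can approximate the truncated shortest path distance, any polynomial of degree below $K$ in the random walk matrix, and any linear combination of the identity and adjacency matrices. Later work relies on this result in graph generation (Qin et al., 2024) and in Transformer design (Ma et al., 2026).

The original proof recovers the distance in three stages: it thresholds each probability, takes running maxima, and counts. That composition is not given as an MLP, so the universal approximation theorem (Hornik et al., 1989) is then used to produce one. The size and weights of the network remain unspecified.

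In this work, we *add the probabilities before thresholding them*. Since they are nonnegative, a running sum detects the same walks as a running maximum. A sum is linear, so it fits inside a single neuron. The truncated distance is then exactly

$$\sum_{t=0}^{K-1}\mathrm{ReLU}\big(1-n^{K-1}(x_0+\dots+x_t)\big),$$

where $n$ is the number of nodes. This expression is already an MLP, and nothing is left to approximate.

Our main contribution is **(a)** a self-contained proof of all three parts of the theorem, with zero error and explicit weights. Two short supplements, which that proof does not use, follow it: **(b)** a proof of the Weisfeiler-Leman separation of Ma et al. using six-node graphs, and **(c)** a lower bound showing that the scale $n^{K-1}$ is inherent in the problem.

## 2. Related Work

**Distances from Random Walk Encodings.** Li et al. (2020) observed that the shortest path distance is the first nonzero position in the list of landing probabilities, and that generalized PageRank scores are linear in that list. Ma et al. (2023) proved the MLP statement studied here. Two ideas in our proof come from theirs: nonzero probabilities are bounded away from zero, and a distance can be found by counting radii. Our change is to merge the threshold and the running maximum into one unit, which removes the approximation step.

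**Interpolation on Finite Families of Graphs.** Garg (2024, Proposition 1; Appendix B.3 of the revised version) proves a related statement for powers of the normalized adjacency matrix. The argument collects the finitely many encodings that occur among $n$-node graphs, chooses a linear projection that separates them, and interpolates the target by a piecewise-linear function. It adapts to RRWP and is the shortest alternative we know. Its projection is not explicit, and it has one interpolation point for each distinct encoding.

**Weisfeiler-Leman Tests with Distances.** Zhang et al. (2023) introduced the Generalized Distance Weisfeiler-Leman test (GD-WL). Black et al. (2024) and Flora et al. (2026) use tests of this kind to compare walk-based and spectral encodings. Ma et al. separate RRWP from shortest path distances with the dodecahedral and Desargues graphs, which have twenty nodes each. The smaller pair that we use is well known. In particular, Feng et al. (2022, Figure 1) use it to separate the diffusion and shortest path kernels of $K$-hop message passing.

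## 3. Methodology and Theory

We first fix notation and state the main result, and then turn to the two supplements.

### 3.1 Random Walk Relative Encodings

Let $n,K\ge1$ and let $\mathbf A\in\{0,1\}^{n\times n}$ be an adjacency matrix. Directed edges and loops are allowed. Let $\mathbf D$ be the diagonal matrix of row sums and put $\mathbf M=\mathbf D^{-1}\mathbf A$, where a node of degree zero gets a zero row. The RRWP encoding of a pair of nodes is

$$\mathbf P_{ij}=\big(\mathbf I_{ij},\ \mathbf M_{ij},\ \dots,\ (\mathbf M^{K-1})_{ij}\big)\in\mathbb R^K,$$

with coordinates numbered from $0$. Write $\mathrm{SPD}(i,j)$ for the length of a shortest walk from $i$ to $j$, or $\infty$ if there is none. Its truncation is $\mathrm{SPD}_{K-1}(i,j)=\min\{\mathrm{SPD}(i,j),K\}$. As usual, $\mathrm{ReLU}(y)=\max\{y,0\}$.

#### 3.1.1 Theory: RRWP + One Hidden Layer is Exact

**Proposition 3.1.** *Let $\lambda=n^{K-1}$ and let $\theta_0,\dots,\theta_{K-1}\in\mathbb R$. For every $n$-node graph and all nodes $i,j$, the vector $x=\mathbf P_{ij}$ satisfies the following identities, where (c) assumes $K\ge2$:*

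$$
\begin{aligned}
&\text{(a)} & \mathrm{SPD}_{K-1}(i,j)&=\sum_{t=0}^{K-1}\mathrm{ReLU}\big(1-\lambda(x_0+\dots+x_t)\big),\\
&\text{(b)} & \Big(\sum_{k=0}^{K-1}\theta_k\mathbf M^k\Big)_{ij}&=\sum_{k=0}^{K-1}\theta_k\,\mathrm{ReLU}(x_k),\\
&\text{(c)} & (\theta_0\mathbf I+\theta_1\mathbf A)_{ij}&=\theta_0\,\mathrm{ReLU}(x_0)+\theta_1\big(1-\mathrm{ReLU}(1-\lambda x_1)\big).
\end{aligned}
$$

Appendix A.1 contains the proof. Each right-hand side is an MLP $\mathbb R^K\to\mathbb R$ with one hidden layer of at most $K$ units. Its weights depend on neither the graph nor the pair $(i,j)$. Thus, for every $\epsilon>0$, a single MLP approximates each target to within $\epsilon$ on all $n$-node graphs, which is Proposition 3.1 of Ma et al. (2023).

The condition $K\ge2$ in (c) is implicit in the original, whose proof also reads $x_1$. It is necessary, because for $K=1$ the encoding does not depend on $\mathbf A$.

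**Illustration.** Unit $t$ in (a) outputs $1$ if $j$ is more than $t$ hops from $i$, and $0$ otherwise. The hidden layer therefore writes the distance in unary. On the path with nodes $1,2,3$, taking $K=3$ and $\lambda=9$ gives:

| Pair | Encoding $x$ | Hidden layer | Output |
|---|---|---|---|
| $(1,1)$ | $(1,0,\tfrac12)$ | $(0,0,0)$ | $0$ |
| $(1,2)$ | $(0,1,0)$ | $(1,0,0)$ | $1$ |
| $(1,3)$ | $(0,0,\tfrac12)$ | $(1,1,0)$ | $2$ |

**Other conventions.** Ma et al. define the truncated distance to be $K$ for pairs more than $K-1$ hops apart, as we do, but their proof displays the value $n$ for these pairs. Any value $c$ can be obtained. The last unit in (a) is the indicator of these pairs, so it suffices to give it output weight $c-K+1$.

The original statement also leaves the activation function open. Appendix A.2 transfers our networks to every activation for which the original argument applies.

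### 3.2 Random Walk Encodings in GD-WL

Given a pair encoding $d$ and initial node colors $\chi^0$, GD-WL computes

$$\chi^t(v)=\mathrm{hash}\,\{\!\!\{(d(v,u),\chi^{t-1}(u)):u\in\mathcal V\}\!\!\},$$

where $\mathcal V$ is the node set and the hash is injective. It distinguishes two graphs if their multisets of colors differ in some round. The following is Proposition 3.2 of Ma et al.

**Proposition 3.2.** *GD-WL with $d(v,u)=\mathbf P_{vu}$ and $K=n$ distinguishes every pair of graphs that GD-WL with $d=\mathrm{SPD}$ distinguishes. The converse fails.*

Appendix A.3 contains the proof. The separating pair is the triangular prism and $K_{3,3}$. Every node in either graph sees the same list of distances, but only the prism has triangles.

### 3.3 The Size of the Weights

The factor $\lambda=n^{K-1}$ is large, and one may ask whether it is the price of a short proof. In fact, every function that recovers distances from RRWP must be comparably steep.

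**Proposition 3.3.** *Let $n\ge K\ge2$ and $0\le\epsilon<\frac12$. Suppose that $F:\mathbb R^K\to\mathbb R$ satisfies $|F(\mathbf P_{ij})-\mathrm{SPD}_{K-1}(i,j)|\le\epsilon$ for all pairs of nodes in all simple undirected $n$-node graphs. Then the Lipschitz constant of $F$ for the $\ell_1$ norm is at least*

$$(1-2\epsilon)\left\lfloor\frac{n-1}{K-1}\right\rfloor^{K-1}.$$

Appendix A.4 contains the proof. The network in Proposition 3.1(a) has Lipschitz constant at most $Kn^{K-1}$. For fixed $K$, its growth in $n$ is therefore optimal up to a constant factor.

## 4. Comparison with Earlier Proofs

The table compares the three arguments on the distance statement, which is the hardest part of the theorem.

| | Ma et al. (2023) | Garg (2024), adapted to RRWP | This work |
|---|---|---|---|
| Fact about the encodings | Positive minimum over all graphs | Finitely many distinct vectors | Each step of a walk has probability at least $1/n$ |
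| Construction | Threshold, running maximum, count | Separating projection, interpolation | One formula |
| Passage to an MLP | Universal approximation theorem | Expand the interpolant in ReLU units | None needed |
| Hidden units | Unspecified | Up to the number of distinct encodings | $K$ |
| Closed-form weights | No | No | Yes |
| Error | At most $\epsilon$ | $0$ | $0$ |

## 5. Conclusion

One ReLU unit on RRWP can test whether two nodes are joined by a walk whose length lies in a prescribed subset of $\{0,\dots,K-1\}$. This observation proves the main expressivity theorem for GRIT exactly and without approximation theory. Like the original theorem, our result concerns representation in exact arithmetic. It does not address whether training finds these weights, and Proposition 3.3 shows that recovering distances can be sensitive to very small changes in the input.

## Appendix A. Proofs of Theoretical Results

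### A.1 RRWP and One Hidden Layer

*Proof of Proposition 3.1.* The entry $x_k=(\mathbf M^k)_{ij}$ is a sum over the walks of length $k$ from $i$ to $j$. Each walk contributes a product of $k$ reciprocal degrees, which is at least $n^{-k}\ge1/\lambda$. So $x_k=0$ if there is no such walk, and $\lambda x_k\ge1$ otherwise. Hence, for every $S\subseteq\{0,\dots,K-1\}$,

$$
\mathrm{ReLU}\Big(1-\lambda\sum_{k\in S}x_k\Big)=
\begin{cases}
1&\text{if no walk from $i$ to $j$ has length in $S$,}\\
0&\text{otherwise.}
\end{cases}
\tag{1}
$$

(a) For $S=\{0,\dots,t\}$, the value of (1) is $1$ exactly when $t<\mathrm{SPD}(i,j)$. The number of such $t$ in $\{0,\dots,K-1\}$ is $\min\{\mathrm{SPD}(i,j),K\}$.

(b) Since $x_k\ge0$, we have $\mathrm{ReLU}(x_k)=(\mathbf M^k)_{ij}$.

(c) For $S=\{1\}$, the value of (1) is $1-\mathbf A_{ij}$. Also $\mathrm{ReLU}(x_0)=\mathbf I_{ij}$. ∎

### A.2 Other Activation Functions

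This subsection is needed only if an activation $\sigma$ other than ReLU is prescribed.

Every ReLU in Proposition 3.1 is evaluated in the interval $[-\lambda K,1]$. Suppose that a one-variable $\sigma$-network $\rho$ is within $\delta$ of ReLU on this interval. Replacing each ReLU by $\rho$ gives a $\sigma$-network whose error is at most $\delta$ times the sum of the absolute output weights. This is below $\epsilon$ for small $\delta$.

Any activation with the universal approximation property, which the original argument requires, has such a $\rho$ for every $\delta>0$. For the usual activations, $\rho$ can be written down directly.

- If $\sigma-\mathrm{ReLU}$ is bounded, as for GELU, SiLU and softplus, take $\rho(y)=\sigma(\mu y)/\mu$ with $\mu$ large. The error is at most $\sup|\sigma-\mathrm{ReLU}|/\mu$.

- Suppose that $\sigma:\mathbb R\to[0,1]$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. This covers the squashing functions of Hornik et al. Take the standard staircase
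$$\rho(y)=\frac1N\sum_{m=1}^N\sigma\big(\mu(y-m/N)\big).$$
With the step function $H(z)=\mathbf 1[z\ge0]$ in place of $\sigma$, this is within $1/N$ of $\mathrm{ReLU}(y)$ for all $y\le1$. Choose $\mu>0$ so that $|\sigma(\mu z)-H(z)|\le1/N$ whenever $|z|\ge1/(2N)$. At most one $m$ has $|y-m/N|<1/(2N)$, so the total error is at most $3/N$.

### A.3 GD-WL

*Proof of Proposition 3.2.* The first claim follows by the standard refinement argument. Since the hash is injective, we may take it to be the identity, so that colors are nested multisets. Let $f(x)$ be the index of the first nonzero coordinate of $x$, or $\infty$ if $x=0$. Finite distances are less than $n$, so $f(\mathbf P_{vu})=\mathrm{SPD}(v,u)$.

By induction on $t$, applying $f$ to every encoding vector inside the round-$t$ RRWP color of a node yields its round-$t$ SPD color. This operation does not depend on the graph. Equal multisets of RRWP colors therefore give equal multisets of SPD colors.

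For the second claim, take the triangular prism and $K_{3,3}$, with one common initial color. Both are $3$-regular on six nodes. Two distinct nonadjacent nodes each have three neighbors among the other four nodes, so they share a neighbor. Every node therefore sees the distances $0,1,1,1,2,2$, and by induction all twelve nodes have the same SPD color in every round.

On the other hand, the RRWP color of $v$ in any round $t\ge1$ determines $\mathbf P_{vv}$, since this is the only vector $\mathbf P_{vu}$ whose coordinate $0$ equals $1$. Its coordinate $(\mathbf M^3)_{vv}$ is positive in the prism, where every node lies on a triangle. It is zero in the bipartite graph $K_{3,3}$. ∎

### A.4 The Lipschitz Lower Bound

*Proof of Proposition 3.3.* Put $m=\lfloor(n-1)/(K-1)\rfloor\ge1$. Take a path $v_0,\dots,v_{K-1}$ and attach $m-1$ leaves to each of $v_0,\dots,v_{K-2}$. This uses $(K-1)m+1\le n$ nodes. Attach any remaining nodes to $v_{K-1}$ as leaves.

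The path is the only walk of length at most $K-1$ from $v_0$ to $v_{K-1}$, and each of its steps leaves a node of degree at least $m$. This pair thus has distance $K-1$ and encoding $x=(0,\dots,0,p)$ with $0<p\le m^{-(K-1)}$.

Two distinct nodes of the edgeless graph have encoding $0$ and truncated distance $K$. Hence $F(0)-F(x)\ge1-2\epsilon$, while $\|x\|_1\le m^{-(K-1)}$. Dividing gives the bound. ∎
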